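\documentclass{ifacconf}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{natbib}
\newtheorem{Rem}{Remark}
\newtheorem{Def}{Definition}
\newcommand{\R}{\mathbb{R}}
\begin{document}
\begin{frontmatter}

\title{Order Six Is Optimal for Volume Preserving Partitioned Runge-Kutta Networks with Nonnegative Quadrature Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Networks built from explicit symplectic methods have non vanishing gradients, but beyond order two they need negative quadrature weights. We determine how far implicit partitioned Runge-Kutta methods can raise this limit for separable networks with one free outer matrix, separate parameters at each stage and at least two degrees of freedom. The non vanishing gradient property then holds exactly for the methods that preserve volume, and these are the compositions of steps whose coefficients are scaled Cauchy matrices. We prove that such a method with nonnegative weights has order at most six, for any number of stages and even with processing. The bound drops to four if each implicit block couples only one pair of stages. We construct methods that attain both bounds.
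\end{abstract}

\begin{keyword}
Deep neural network, partitioned Runge-Kutta method, order barrier, volume preservation, vanishing gradient, Cauchy matrix.
\end{keyword}

\end{frontmatter}

\section{Introduction}
A network obtained by discretizing a differential equation inherits its guarantees from the numerical method. For Hamiltonian networks, the symplectic Euler method keeps the norm of the Jacobian between any two layers at least one (\cite{Galimberti2023}). The construction is extended in (\cite{Maslovskaya2024}) to explicit symplectic partitioned Runge-Kutta (SPRK) methods, with three aims: non vanishing gradients, universal approximation, and a higher order discretization of a continuous learning problem. We ask how high the order can be when these aims are pursued together.

The last two aims affect the choice of the method. The approximation arguments in (\cite{Zakwan2023,Maslovskaya2024}) choose the matrix outside the activation function independently of the matrix inside it. With this freedom the system remains separable, but it is in general not Hamiltonian, and symplecticity of the method no longer protects the gradient. The link with the continuous problem calls for positive quadrature weights when each stage has its own parameters (\cite{Hager2000}). Explicit SPRK methods with nonnegative weights have order at most two (\cite{Sheng1989,Suzuki1991}), also after processing (\cite{Blanes2005}). Higher orders therefore require implicit partitioned Runge-Kutta (PRK) methods.

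The relevant property turns out to be volume preservation on separable systems, which was studied for PRK methods in (\cite{Suris1996}) and through B-series in (\cite{Chartier2007}). Symplectic Runge-Kutta methods with at most two stages and their compositions have this property, while the three-stage Gauss method does not; see Section~VI.9 of (\cite{Hairer2006}) and (\cite{Bader2016}). The earlier examples with positive weights that we know have order at most four, and we know of no earlier upper bound for implicit methods.

We prove three results for separable networks with one free outer matrix, separate stage parameters and at least two degrees of freedom. First, a consistent PRK method guarantees non vanishing gradients if and only if it is a composition of steps given by scaled Cauchy matrices. Second, a method of this kind with nonnegative weights has order at most six, even with processing. This is the main result. It comes with a barrier of four for methods that couple only one pair of stages at a time. Third, both barriers are attained. They do not apply to purely Hamiltonian networks, for which the Gauss methods provide every even order, or to methods with negative weights.

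\section{Preliminaries}

\subsection{Separable networks}
Let $\sigma\in C^1(\R)$ be non constant with bounded derivative, acting componentwise. For $z=(q,p)\in\R^n\times\R^n$ with $n\geq2$ we consider
\begin{equation}\label{eq:net}
\begin{aligned}
\dot q&=f(p,u)=K\sigma(W_2p+\beta_2)+\eta_2,\\
\dot p&=g(q,v)=-W_1^\top\sigma(W_1q+\beta_1)+\eta_1,
\end{aligned}
\end{equation}
with time dependent parameters $u=(K,W_2,\beta_2,\eta_2)$ and $v=(W_1,\beta_1,\eta_1)$. All matrices are $n\times n$. The choice $K=W_2^\top$ gives the Hamiltonian system of (\cite{Maslovskaya2024}).

The reason for freeing $K$ is the following. For $g=0$ and $z_0=(0,\xi)$, a consistent PRK discretization produces as its output $q_N$ an arbitrary finite sum of terms $K\sigma(W\xi+\beta)$. For non polynomial $\sigma$ these sums are dense in the continuous maps on any compact set (\cite{Pinkus1999}). This is the argument in Appendix~A of (\cite{Maslovskaya2024}). Under the constraint $K=W^\top$ every such sum is a gradient field, so this argument needs \eqref{eq:net}. We make no claim about other routes to universality.

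\subsection{Partitioned Runge-Kutta methods}
A PRK layer with step size $h>0$ is the map $\Psi_h(q,p)=(q^+,p^+)$ given by
\begin{equation}\label{eq:prk}
\begin{aligned}
P_i&=p+h\sum_jA_{ij}g_j(Q_j),& q^+&=q+h\sum_ib_if_i(P_i),\\
Q_j&=q+h\sum_ia_{ji}f_i(P_i),& p^+&=p+h\sum_jB_jg_j(Q_j).
\end{aligned}
\end{equation}
Here $f_i=f(\cdot,u_i)$ and $g_j=g(\cdot,v_j)$, and every stage of every layer has its own parameters. We call $i$ an $f$-stage and $j$ a $g$-stage. Their numbers may differ. The word \emph{weights} always refers to $b_i$ and $B_j$, and the method is consistent if $\sum_i b_i=\sum_j B_j=1$.

A layer is \emph{$\varepsilon$-small} if all $hf_i$ and $hg_j$ have Lipschitz constant less than $\varepsilon$. We always take $\varepsilon\max(\|A\|_\infty,\|a\|_\infty)<1$, so that \eqref{eq:prk} has a unique solution. For separable Hamiltonians the method is symplectic if (\cite{Abia1993})
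\begin{equation}\label{eq:sympl}
b_iA_{ij}+B_ja_{ji}=b_iB_j\qquad\text{for all }i,j.
\end{equation}

Let $\varphi_h$ denote the exact flow. The method has \emph{effective order} $r$ if there is a PRK step $\chi_h$, with arbitrary real coefficients, such that
\begin{equation}\label{eq:eff}
\Psi_h\circ\chi_h=\chi_h\circ\varphi_h+O(h^{r+1})
\end{equation}
for all smooth systems $\dot q=f(p)$, $\dot p=g(q)$ in all dimensions. In a network, the processor $\chi_h$ and its inverse are an input and an output layer. The classical order is the case $\chi_h=\mathrm{id}$.

With the nodes $c_i=\sum_jA_{ij}$ and $C_j=\sum_ia_{ji}$, the classical order carries over to non autonomous separable systems. This is shown for $r\leq4$ in (\cite{Maslovskaya2024}). For every $r$ it follows from the standard device of adding one copy of $t$ to $p$ and another to $q$.

\begin{Rem}
If $\sigma$ is smooth and not a polynomial, nothing is gained by requiring \eqref{eq:eff} only for the autonomous systems \eqref{eq:net} of all sizes $n$. Fix $m$ and use matrices that involve only the first $m$ components of $q$ and $p$. As $n$ varies, the jets of $(f,g)$ at the origin form an additive semigroup. Differentiation with respect to $W_1,W_2$ at zero shows that it spans all jets for which $g$ is a gradient. The Taylor coefficients of the error are polynomials in these jets, so they vanish on the span. Finally, any separable system is a subsystem of the separable Hamiltonian system with $H=\lambda^\top f(p)+\mu^\top g(q)$, positions $(q,\mu)$ and momenta $(\lambda,-p)$.
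\end{Rem}

\subsection{Gradients}
Write $z_0,\dots,z_N$ for the states of a network with $N$ layers. Matrices carry the spectral norm, and $h$ is fixed.

\begin{Def}
A PRK method has the non vanishing gradient property for \eqref{eq:net} if there is $\varepsilon>0$ such that every network of $\varepsilon$-small layers satisfies $\|\partial z_N/\partial z_k\|\geq1$ for all $k<N$ and all inputs.
\end{Def}

This holds whenever each layer has Jacobian determinant one. Put $A'_{ij}=A_{ij}-B_j$ and $a'_{ji}=a_{ji}-b_i$. Let $F$ and $G$ be block diagonal with blocks $F_i=hf_i'(P_i)$ and $G_j=hg_j'(Q_j)$. Differentiating \eqref{eq:prk} and using $\det(I+MN)=\det(I+NM)$ gives
\begin{equation}\label{eq:det}
\begin{gathered}
\det\Psi_h'=\frac{D(A',a')}{D(A,a)},\\
D(A,a)=\det\big(I-(A\otimes I)G(a\otimes I)F\big).
\end{gathered}
\end{equation}
This is the partitioned form of Lemma~2.1 in (\cite{Bader2016}).

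\subsection{Continuous learning setting}
Consider the minimization of $L(z(T))+\int_0^T(\|u\|^2+\|v\|^2)\,dt$ subject to \eqref{eq:net}, with a loss $L\geq0$. Discretizing the state and the integral by the same method gives the cost
\begin{equation}\label{eq:cost}
L(z_N)+h\sum_{k=0}^{N-1}\Big(\sum_ib_i\|u_{k,i}\|^2+\sum_jB_j\|v_{k,j}\|^2\Big).
\end{equation}
It is bounded below if and only if all weights are nonnegative. Indeed, at a stage with a negative weight we can set $K=0$ or $W_1=0$ and let the corresponding bias $\beta$ grow without changing $z_N$. Sharing parameters between stages or changing the regularizer leads to other discrete problems, which we do not consider.

\section{Higher order volume preserving networks}

\subsection{Methods of Cauchy type}
\begin{Def}
A \emph{Cauchy block} is a step \eqref{eq:prk} with nonzero weights, not necessarily consistent, such that
\begin{equation}\label{eq:cauchy}
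A_{ij}=\frac{B_je_j}{e_j-d_i},\qquad a_{ji}=\frac{b_id_i}{d_i-e_j}
\end{equation}
for nonzero real numbers $d_i,e_j$ with $d_i\neq e_j$ for all $i,j$. It is \emph{coupled} if it has stages of both kinds. A method is of \emph{Cauchy type} if its stages of weight zero do not enter the other stages and, once they are deleted, it is a composition of Cauchy blocks.
\end{Def}

An uncoupled block is a sequence of single explicit stages, so the explicit SPRK methods are of Cauchy type. The choice $B=b$, $e=-d$ gives Runge-Kutta methods $a_{ij}=b_jd_j/(d_i+d_j)$ with any number of fully coupled stages.

\begin{prop}\label{prop:vol}
For a method of Cauchy type, every $\varepsilon$-small layer with arbitrary $C^1$ maps $f_i,g_j$ has Jacobian determinant one.
\end{prop}
\begin{pf}
It suffices to consider one block. By \eqref{eq:cauchy},
$$A'_{ij}=d_iA_{ij}e_j^{-1},\qquad a'_{ji}=e_ja_{ji}d_i^{-1}.$$
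The matrices $\mathrm{diag}(d)\otimes I$ and $\mathrm{diag}(e)\otimes I$ commute with $F$ and $G$, respectively. The two determinants in \eqref{eq:det} therefore belong to similar matrices.
\end{pf}

Every other consistent method can lose the gradient in all directions at once.

\begin{thm}\label{th:class}
Let $n\geq2$. A consistent PRK method has the non vanishing gradient property for \eqref{eq:net} if and only if it is of Cauchy type. If it is not, then for every $\varepsilon>0$ there is a network of $\varepsilon$-small layers that fixes the origin and has Jacobian $\lambda I$ there, with $0<\lambda<1$.
\end{thm}

Such a network contracts a ball around the origin. When it is repeated, the Jacobian decays exponentially with the depth, uniformly on this ball. Theorem~\ref{th:class} is proved in Appendix~\ref{app:class}, by deriving two polynomial conditions on the coefficients and solving them. We did not have access to the text of (\cite{Suris1996}) and claim no priority for the conditions for volume preservation.

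\subsection{Order barrier}
A Cauchy block has about two free coefficients per stage, and there is no limit on the number or the size of the blocks. The order is nevertheless bounded.

\begin{thm}\label{th:barrier}
Consider a method of Cauchy type with nonnegative weights.
\begin{enumerate}
\item[(a)] Its effective order is at most six.
\item[(b)] If each block has at most one stage of each kind, its effective order is at most four.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:barrier}. Its first step, in which positive weights force the stages to be accurate, is classical (\cite{Hairer1980}). The new step is to regard the input, the stages and the output of a block as points of one rational curve. Order seven forces a product of two rational functions on this curve to vanish identically, although in a coupled block both have poles. Part (b) follows from a polynomial of the state that decreases strictly across each block.

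The barrier also holds in the usual autonomous setting of geometric integration, where all stages evaluate the same vector field. The reduction is given in Appendix~\ref{app:aut}.

\begin{cor}\label{cor:aut}
Suppose that a PRK method has nonnegative weights and that, for some $\varepsilon>0$, its $\varepsilon$-small steps preserve volume for all smooth autonomous separable systems in all dimensions. Then its effective order is at most six.
\end{cor}

\subsection{A method of order six}
We combine three methods. The first, $\mathsf R$, uses the left Radau quadrature for $f$ and the right Radau quadrature for $g$:
\begin{equation}\label{eq:radau}
\begin{aligned}
b&=(\tfrac14,\tfrac34),& c&=(0,\tfrac23),& A&=\begin{pmatrix}0&0\\ 2/3&0\end{pmatrix},\\
B&=(\tfrac34,\tfrac14),& C&=(\tfrac13,1),& a&=\begin{pmatrix}1/4&1/12\\ 1/4&3/4\end{pmatrix}.
\end{aligned}
\end{equation}
It consists of an explicit $f$-stage, a coupled pair with $(d,e)=(-1,8)$, and an explicit $g$-stage. The second is its adjoint $\mathsf R^*$, which is also obtained by exchanging $q$ and $p$. The third is the two-stage Gauss method $\mathsf G$. It is the Cauchy block with $b=B=(\frac12,\frac12)$ and $d=-e=(\sqrt3+2,\sqrt3-2)$.

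On centered quartic monomials the Radau and Gauss quadrature errors have opposite signs. They can therefore cancel in a composition with positive steps.

\begin{thm}\label{th:six}
The equations
\begin{equation}\label{eq:steps}
\begin{gathered}
2\ell_1+2\ell_2+\ell_3=1,\qquad 4(\ell_1^5+\ell_2^5)=3\ell_3^5,\\
\ell_1^4(\ell_1+2\ell_2+\ell_3)=\ell_2^4(\ell_2+\ell_3)
\end{gathered}
\end{equation}
have a positive solution. For any such solution,
\begin{equation}\label{eq:six}
\Psi_h=\mathsf R^*_{\ell_1h}\circ\mathsf R_{\ell_2h}\circ\mathsf G_{\ell_3h}\circ\mathsf R^*_{\ell_2h}\circ\mathsf R_{\ell_1h}
\end{equation}
is a symmetric method of Cauchy type with positive weights and classical order six. The method $\mathsf R^*_{h/2}\circ\mathsf R_{h/2}$ satisfies the assumptions of Theorem~\ref{th:barrier}(b) and has classical order four.
\end{thm}

Appendix~\ref{app:six} contains the proof. The step sizes are approximately $(\ell_1,\ell_2,\ell_3)=(0.1763,\,0.2060,\,0.2354)$. Theorems~\ref{th:class}, \ref{th:barrier} and~\ref{th:six} answer the question from the introduction.

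\begin{cor}
Let $n\geq2$. Among the PRK methods that have the non vanishing gradient property for \eqref{eq:net} and for which \eqref{eq:cost} is bounded below, the highest order is exactly six, with or without processing.
\end{cor}

The following table gives the highest order in this class, according to the number of $f$-stages and $g$-stages allowed in one block. The first entry is the known barrier for splitting methods.

\begin{center}
\begin{tabular}{||c|c|c|c||}
\hline
explicit & $1+1$ stages & $2+2$ stages & any number\\
\hline\hline
2 & 4 & 6 & 6\\
\hline
\end{tabular}
\end{center}

\section{Conclusion and future work}
For separable networks with a free outer matrix, separate stage parameters and $n\geq2$, the non vanishing gradient property singles out the PRK methods of Cauchy type. With nonnegative weights, implicit stages raise the attainable order from two to six. Blocks with two stages of each kind reach this limit, and neither larger blocks nor processing improve it.

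Our method of order six is partitioned, and we do not know whether order four can be exceeded with $A=a$ and $B=b$. The barrier does not cover the smaller class of systems $\dot q=p$, $\dot p=g(q)$, which arises when only a force is learned. Finally, order refers here to the integrator. We have not studied the convergence of the minimizers of \eqref{eq:cost} or the cost of training with \eqref{eq:six}.

\appendix
\section{Proof of Theorem \ref{th:class}}\label{app:class}
By Proposition~\ref{prop:vol}, it remains to construct the contracting network for a method that is not of Cauchy type.

Choose $\beta_*$ with $\sigma'(\beta_*)\neq0$ and put $\varsigma=-\operatorname{sign}\sigma'(\beta_*)$. Set all entries of $\beta_1,\beta_2$ equal to $\beta_*$, take $W_2=I$, and choose $\eta_1,\eta_2$ so that $f_i(0)=g_j(0)=0$. The layer then fixes the origin, where
$$F_i=h\sigma'(\beta_*)K_i,\qquad G_j=-h\sigma'(\beta_*)W_{1,j}^\top W_{1,j}.$$
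Thus all sufficiently small matrices $F_i,G_j$ with $\varsigma G_j$ symmetric and positive semidefinite are realized by an $\varepsilon$-small layer.

\subsection{Two tests}
Let $E_{\mu\nu}$ be the matrix units. Let $s>0$ and $t\in\R$ be small. In each test the blocks that are not listed are zero.

For $F_i=tE_{11}$ and $G_j=\varsigma sE_{11}$ we have
$$D(A,a)=1-\varsigma st\,A_{ij}a_{ji}.$$
For $i\neq k$, $j\neq l$ and $F_i=tE_{21}$, $F_k=sE_{12}$, $G_j=\varsigma sE_{11}$, $G_l=\varsigma sE_{22}$, only the first component of $P_i$ and the second component of $P_k$ contribute, and
$$D(A,a)=1-s^3t\,A_{ij}a_{jk}A_{kl}a_{li}.$$
The sign of $t$ is free. By \eqref{eq:det}, one of these layers has a Jacobian $M$ with $0<\det M<1$, unless
\begin{align}
A_{ij}a_{ji}&=A'_{ij}a'_{ji},\label{eq:two}\\
A_{ij}a_{jk}A_{kl}a_{li}&=A'_{ij}a'_{jk}A'_{kl}a'_{li}\label{eq:four}
\end{align}
hold for all such indices.

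\subsection{Solution of the conditions}
We show that \eqref{eq:two} and \eqref{eq:four} imply Cauchy type. Equation \eqref{eq:two} is the same as \eqref{eq:sympl}. It gives $B_ja_{ji}=0$ if $b_i=0$, and $b_iA_{ij}=0$ if $B_j=0$. Stages of weight zero thus do not enter the others, and we delete them. We can now write $A_{ij}=B_j\theta_{ij}$ and $a_{ji}=b_i(1-\theta_{ij})$, and \eqref{eq:four} becomes
\begin{equation}\label{eq:theta}
\theta_{ij}(1-\theta_{kj})\theta_{kl}(1-\theta_{il})=(1-\theta_{ij})\theta_{kj}(1-\theta_{kl})\theta_{il}.
\end{equation}
Define a directed graph on the stages, with an edge $j\to i$ if $\theta_{ij}\neq0$ and an edge $i\to j$ if $\theta_{ij}\neq1$. Any two stages of different kinds are joined in at least one direction.

We claim that the reverse of any edge on a directed cycle is also an edge. This is trivial for length two and follows from \eqref{eq:theta} for length four. Let $\nu_1\to\nu_2\to\dots\to\nu_m\to\nu_1$ be a longer cycle, and argue by induction on $m$. If $\nu_1\to\nu_4$ is an edge, it lies on a shorter cycle, so $\nu_4\to\nu_1$ is an edge. If it is not, then $\nu_4\to\nu_1$ is an edge because these stages are of different kinds. In both cases $\nu_1\to\nu_2$ lies on a cycle of length four, which proves the claim.

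Hence $\theta_{ij}\notin\{0,1\}$ whenever $i$ and $j$ lie in the same strongly connected component. On such a component put $\rho_{ij}=1-1/\theta_{ij}\notin\{0,1\}$. Equation \eqref{eq:theta} reads $\rho_{ij}\rho_{kl}=\rho_{kj}\rho_{il}$. So $\rho_{ij}=d_i/e_j$ for suitable nonzero numbers, which is \eqref{eq:cauchy}.

Order the components so that no edge points backwards. Then $\theta_{ij}=1$ if the component of $j$ precedes that of $i$, and $\theta_{ij}=0$ if it follows it. The method is therefore the composition of its components, and it is of Cauchy type.

\subsection{The contracting network}
If the method is not of Cauchy type, we have obtained a layer with $0<\det M<1$. Put $\lambda=(\det M)^{1/(2n)}$. It suffices to append layers that fix the origin and have total Jacobian $\lambda M^{-1}\in SL(2n,\R)$ there. Let
$$S_+(N)=\begin{pmatrix}I&N\\0&I\end{pmatrix},\qquad S_-(N)=\begin{pmatrix}I&0\\N&I\end{pmatrix}.$$
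By consistency, repeated small layers with $g=0$ give $S_+(N)$ for any matrix $N$, and repeated small layers with $f=0$ give $S_-(\varsigma I)$. With $\Omega=S_+(-\varsigma I)S_-(\varsigma I)S_+(-\varsigma I)$ we also obtain $S_-(N)=\Omega S_+(-N)\Omega^3$. We thus have all elementary matrices $I+tE_{\mu\nu}$ with $\mu$ and $\nu$ in different halves of the state. Their commutators give the remaining elementary matrices, and products of these give all of $SL(2n,\R)$. \qed

\section{Proof of Theorem \ref{th:barrier}}\label{app:barrier}
We delete the stages of weight zero, so that all weights are positive. Assume that the method has effective order $r\geq5$.

\subsection{A test system}
Take $p$-variables $X=(X_0,\dots,X_4)$ and $q$-variables $Y=(Y_0,\dots,Y_4)$ with
\begin{equation}\label{eq:test}
\dot X_k=Y_0^k,\qquad \dot Y_k=X_0^k.
\end{equation}
Let $T_\tau$ act on $X$, and in the same way on $Y$, by
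$$(T_\tau X)_k=\frac{\tau^{k+1}}{k+1}+\sum_{l=0}^k\binom kl\tau^{k-l}X_l.$$
This is a group of affine symmetries of \eqref{eq:test}. Its generator $\mathcal D$ satisfies $\mathcal DX_0=1$ and $\mathcal DX_k=kX_{k-1}$ for $k\geq1$. The solution through the origin is $t\mapsto T_t0$.

The defects $\delta_k(X)=X_k-X_0^{k+1}/(k+1)$ vanish on this solution. They satisfy $\delta_0=0$ and $\mathcal D\delta_k=k\delta_{k-1}$. Hence the polynomials
$$m_1=\delta_1,\quad m_2=\delta_2-2X_0\delta_1,\quad m_3=\delta_3-3X_0\delta_2+3X_0^2\delta_1$$
are invariant under $T_\tau$. For each $\pi\in\{m_1^2,m_2,m_3,m_2^2\}$ we append a $q$-variable with derivative $\pi(X)$ and a $p$-variable with derivative $\pi(Y)$. We let $T_\tau$ fix the new variables. It is still a symmetry, and still $\varphi_t(0)=T_t0$.

The stage equations of any PRK step for this system are triangular, so they have a unique solution for every $h$. Such a step commutes with $T_\tau$, because $T_\tau$ is an affine symmetry that respects the partition.

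Assign degree $k+1$ to $X_k$ and $Y_k$, and degrees $5,4,5,7$ to the four new pairs. By homogeneity, a component of degree $m$ of $\Psi_h(\chi_h(0))$ or of $\chi_h(\varphi_h(0))$ is a constant times $h^m$. Put $h=1$ and $\zeta=\chi_1(0)$. Then \eqref{eq:eff} gives
\begin{equation}\label{eq:periodic}
\Psi_1(\zeta)=T_1\zeta\quad\text{in all components of degree at most }r.
\end{equation}

Let $X^{(i)}$ and $Y^{(j)}$ be the stage values of this step, and put $x_i=X_0^{(i)}$, $y_j=Y_0^{(j)}$. For a new variable of degree at most $r$, equation \eqref{eq:periodic} says $\sum_ib_i\pi(X^{(i)})=0$ or $\sum_jB_j\pi(Y^{(j)})=0$. Since the weights are positive, the choice $\pi=m_1^2$ yields
\begin{equation}\label{eq:C2}
\delta_1(X^{(i)})=\delta_1(Y^{(j)})=0\quad\text{for all }i,j.
\end{equation}
The choices $m_2$ and $m_3$ then give
\begin{equation}\label{eq:means}
\sum_ib_i\delta_2(X^{(i)})=0,\qquad \sum_ib_i\delta_3(X^{(i)})=3S,
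\end{equation}
where $S=\sum_ib_ix_i\delta_2(X^{(i)})$, and likewise for the $g$-stages. If $r\geq7$, the choice $m_2^2$ gives in addition
\begin{equation}\label{eq:C3}
\delta_2(X^{(i)})=\delta_2(Y^{(j)})=0\quad\text{for all }i,j.
\end{equation}
From now on we use only the variables $(X,Y)$.

\subsection{The rational curve of a block}
For a block with input $(X^-,Y^-)$ define
\begin{align*}
X_k(z)&=X_k^-+\sum_jB_jy_j^k\frac{e_j}{e_j-z},\\
Y_k(z)&=Y_k^-+\sum_ib_ix_i^k\frac{d_i}{d_i-z},
\end{align*}
where $z$ is a complex variable and the sums run over the block. The value at $z=\infty$ is the input, and the value at $z=0$ is the output. By \eqref{eq:cauchy}, $X(d_i)=X^{(i)}$ and $Y(e_j)=Y^{(j)}$.

For $k+l\leq3$ put
$$\kappa_{kl}=X_kY_l-\frac{X_{k+l+1}}{l+1}-\frac{Y_{k+l+1}}{k+1}.$$
Along the curve we have
\begin{multline}\label{eq:pf}
\kappa_{kl}(z)=\kappa_{kl}(\infty)+\sum_ib_ix_i^l\,\delta_k(X^{(i)})\frac{d_i}{d_i-z}\\
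+\sum_jB_jy_j^k\,\delta_l(Y^{(j)})\frac{e_j}{e_j-z}.
\end{multline}
Indeed, both sides have at most simple poles because $d_i\neq e_j$. They have the same residues and the same value at infinity.

Setting $z=0$ and summing over the blocks gives the increment of $\kappa_{kl}$ over the whole step. We can also compute this increment from \eqref{eq:periodic}. A direct calculation shows $\mathcal D\kappa_{kl}=k\kappa_{k-1,l}+l\kappa_{k,l-1}$, so
\begin{equation}\label{eq:shift}
\kappa_{kl}\circ T_\tau=\sum_{\mu\leq k,\ \nu\leq l}\binom k\mu\binom l\nu\tau^{k+l-\mu-\nu}\kappa_{\mu\nu}.
\end{equation}
We compare the two expressions using \eqref{eq:C2} and \eqref{eq:means}. At the point $\zeta$ we obtain successively
\begin{align*}
(k,l)=(1,0):&\quad \kappa_{00}=0,\\
(k,l)=(2,0),(0,2):&\quad \kappa_{10}=\kappa_{01}=0,\\
(k,l)=(3,0):&\quad \kappa_{20}=S,\\
(k,l)=(2,1):&\quad \kappa_{20}+2\kappa_{11}=S.
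\end{align*}
Thus $\zeta$ lies in the $T_\tau$-invariant set
$$\mathcal N=\{\kappa_{00}=\kappa_{10}=\kappa_{01}=\kappa_{11}=0\}.$$
By \eqref{eq:C2} and \eqref{eq:pf}, these four functions are constant on each curve. The output of a block is the input of the next, so all the curves lie in $\mathcal N$.

If $r\geq7$, then $S=0$ by \eqref{eq:C3}. So $\kappa_{20}(\zeta)=0$, and symmetrically $\kappa_{02}(\zeta)=0$. By \eqref{eq:C3} and \eqref{eq:pf},
\begin{equation}\label{eq:seven}
\kappa_{20}=\kappa_{02}=0\quad\text{on all the curves, if }r\geq7.
\end{equation}

Finally, put
$$U=\tfrac12X_0^2-X_1,\quad V=\tfrac12Y_0^2-Y_1,\quad w=Y_0-X_0.$$
The equations of $\mathcal N$ are equivalent to
\begin{equation}\label{eq:N}
\begin{aligned}
X_1+Y_1&=X_0Y_0,& 3X_2&=4X_1Y_0-2X_0Y_1,\\
X_3+Y_3&=2X_1Y_1,& 3Y_2&=4X_0Y_1-2X_1Y_0.
\end{aligned}
\end{equation}
We substitute them into $U+V$ and into $\kappa_{20}+\kappa_{02}=X_2Y_0+X_0Y_2-\frac43(X_3+Y_3)$. This gives, on $\mathcal N$,
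\begin{equation}\label{eq:factor}
U+V=\tfrac12w^2,\qquad \kappa_{20}+\kappa_{02}=-\tfrac83UV.
\end{equation}

\subsection{Proof of part (b)}
Consider the polynomial
$$\Lambda=\kappa_{21}+\kappa_{12}+\tfrac43(X_0+Y_0)UV+\tfrac16(U-V)w^3.$$
On $\mathcal N$, the map $T_\tau$ adds $\tau(\kappa_{20}+\kappa_{02})$ to $\kappa_{21}+\kappa_{12}$ by \eqref{eq:shift}. It adds $2\tau$ to $X_0+Y_0$ and fixes $U,V,w$. By \eqref{eq:factor} it therefore preserves $\Lambda$ on $\mathcal N$, and \eqref{eq:periodic} gives $\Lambda(\Psi_1(\zeta))=\Lambda(\zeta)$. We reach a contradiction by showing that every block strictly decreases $\Lambda$.

\emph{A single stage.} Since $\Lambda$ is symmetric in $X$ and $Y$, it suffices to treat an $f$-stage. Here $X$ does not change and equals the stage value. So $U=0$ by \eqref{eq:C2} and $V=w^2/2$ by \eqref{eq:factor}. Equations \eqref{eq:N} give $3X_2=X_0^3$, that is, $\delta_2(X)=0$. By \eqref{eq:pf}, $\kappa_{21}$ and $\kappa_{12}$ do not change. Hence $\Lambda=\mathrm{const}-w^5/12$, and $w$ increases by the weight of the stage.

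\emph{A coupled pair.} Let $b,B>0$ be the weights and $\theta=e/(e-d)\notin\{0,1\}$. After applying some $T_\tau$ to the whole block, we may assume that $X_0(d)=-s$ and $Y_0(e)=s$. By \eqref{eq:C2}, both the input and the output have the form
\begin{align*}
X_0&=-s-\alpha,& Y_0&=s-\gamma,\\
X_1&=\tfrac12s^2-\alpha s,& Y_1&=\tfrac12s^2+\gamma s,\\
X_2&=X_2(d)-\alpha s^2,& Y_2&=Y_2(e)-\gamma s^2.
\end{align*}
At the input $(\alpha,\gamma)=(\theta B,(1-\theta)b)$, and at the output $(\alpha,\gamma)=(-(1-\theta)B,-\theta b)$.

The equation $\kappa_{00}=0$ reads $\alpha\gamma=2s^2$. Since $\alpha\gamma=\theta(1-\theta)bB\neq0$, we get $s\neq0$ and $0<\theta<1$. Thus $\alpha+\gamma$ is positive at the input and negative at the output, and it decreases by $b+B$.

The equations $\kappa_{10}=\kappa_{01}=0$ read
$$2X_2(d)+Y_2(e)=5s^3,\qquad X_2(d)+2Y_2(e)=-5s^3.$$
Hence $X_2(d)=-Y_2(e)=5s^3$ and $\delta_2(X(d))=-\delta_2(Y(e))=\frac{16}3s^3$. By \eqref{eq:pf}, the increment of $\kappa_{21}+\kappa_{12}$ is $-\frac{16}3s^4(b+B)$. This is also the increment of $\frac{16}3s^4(\alpha+\gamma)$.

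Next, $U=\frac12\alpha(\alpha+4s)$, $V=\frac12\gamma(\gamma-4s)$ and $w=2s+\alpha-\gamma$. Using $\alpha\gamma=2s^2$, we find
$$UV=-s^3(3s+2w),\qquad U-V=\tfrac12(\alpha+\gamma)(w+2s).$$
Moreover $X_0+Y_0=-(\alpha+\gamma)$. With the same constant at the input and the output, we conclude that
$$\Lambda=\mathrm{const}+\frac{\alpha+\gamma}{12}\big(w^4+2sw^3+32s^3w+112s^4\big).$$
The bracket equals
$$(w^2+sw-4s^2)^2+s^2(7w^2+40sw+96s^2),$$
which is positive because $s\neq0$ and $40^2<4\cdot7\cdot96$. So $\Lambda$ is above the constant at the input and below it at the output. This proves (b).

\subsection{Proof of part (a)}
Suppose $r\geq7$. By \eqref{eq:seven} and \eqref{eq:factor}, on the curve of every block
$$U(z)V(z)\equiv0.$$
Suppose that some block is coupled. Then $X_0(z)$ has a pole at each $e_j$, since the weights of the stages sharing this pole are positive and cannot cancel. As $X_1(z)$ has at most a simple pole there, $U(z)$ has a double pole. In the same way $V(z)$ has a double pole at each $d_i$. The product of two nonzero rational functions is nonzero, which is a contradiction.

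Hence no block is coupled, and the method is a composition of single stages. Part (b) now contradicts $r\geq7$. \qed

\section{Proof of Corollary \ref{cor:aut}}\label{app:aut}
Absorb $h$ into the vector field. Call two stages of the same kind equivalent if their values agree in every $\varepsilon$-small step of every smooth autonomous separable system. Keep one stage from each class, and add up the weights and the columns of $A$ and $a$ over each class. The original stage values solve the new stage equations, whose solution is unique. So the reduced method defines the same map, and its weights are nonnegative.

A direct sum of finitely many systems gives an $\varepsilon$-small step in which the remaining $P_i$ are pairwise distinct, and so are the $Q_j$. Append variables $\tilde q,\tilde p\in\R^2$ with
$$\dot{\tilde q}=\tilde F(p)\tilde p,\qquad \dot{\tilde p}=\tilde G(q)\tilde q,$$
cut off for large $\tilde p$ and $\tilde q$, respectively. The smooth, compactly supported matrix functions $\tilde F,\tilde G$ can take any sufficiently small values $F_i,G_j$ at the stages while the step remains $\varepsilon$-small.

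At $\tilde q=\tilde p=0$ the Jacobian of the step is block diagonal, and its original block has determinant one. Hence \eqref{eq:det} equals one for all small $F_i,G_j$. By Appendix~\ref{app:class}, the reduced method satisfies \eqref{eq:two} and \eqref{eq:four} and is of Cauchy type. Theorem~\ref{th:barrier} applies. \qed

\section{Proof of Theorem \ref{th:six}}\label{app:six}
The last two equations in \eqref{eq:steps} are homogeneous. Put $\ell_2=1$ and $\ell_3=(4(1+\ell_1^5)/3)^{1/5}$. The function $\ell_1^4(\ell_1+2+\ell_3)-1-\ell_3$ is negative at $\ell_1=0$ and equals $2$ at $\ell_1=1$, so it has a zero in between. Rescaling gives a positive solution of \eqref{eq:steps}. By construction, \eqref{eq:six} is symmetric, is of Cauchy type and has positive weights. In particular it satisfies \eqref{eq:sympl}.

\emph{Stage conditions.} For $k=0,1$, each of $\mathsf R$, $\mathsf R^*$ and $\mathsf G$ satisfies
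\begin{equation}\label{eq:simpC}
\sum_jA_{ij}C_j^k=\frac{c_i^{k+1}}{k+1},\qquad \sum_ia_{ji}c_i^k=\frac{C_j^{k+1}}{k+1}.
\end{equation}
For $\mathsf R$ and $\mathsf R^*$ this is read off from \eqref{eq:radau}, and $\mathsf G$ is a collocation method. These conditions say that the stages integrate linear functions exactly. The quadratures of all three methods are exact up to degree two, so \eqref{eq:simpC} also holds for their compositions. From now on the coefficients are those of \eqref{eq:six}.

\emph{Quadrature conditions.} The composite rules $(b,c)$ and $(B,C)$ on $[0,1]$ are symmetric about $\frac12$ and exact up to degree two. Consider a substep of length $\ell$ and midpoint $m$. On $(t-m)^3$ and $(t-m)^4$, the differences between quadrature and integral are
\begin{align*}
\text{left or right Radau:}&\qquad \mp\ell^4/36,\quad \ell^5/270,\\
\text{Gauss:}&\qquad 0,\quad -\ell^5/180.
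\end{align*}
The midpoints of the Radau substeps lie at distances $(\ell_1+2\ell_2+\ell_3)/2$ and $(\ell_2+\ell_3)/2$ from $\frac12$. The errors of the two composite rules on $(t-\frac12)^4$ are therefore
$$\pm\frac{\ell_1^4(\ell_1+2\ell_2+\ell_3)-\ell_2^4(\ell_2+\ell_3)}{9}+\frac{\ell_1^5+\ell_2^5}{135}-\frac{\ell_3^5}{180}.$$
Both vanish by \eqref{eq:steps}. Hence both rules are exact up to degree five.

\emph{Order conditions.} We follow the argument of (\cite{Butcher1964}). From \eqref{eq:sympl} and \eqref{eq:simpC} we get, for $k=0,1$,
\begin{equation}\label{eq:simpD}
\sum_ib_ic_i^kA_{ij}=B_j\,\frac{1-C_j^{k+1}}{k+1},
\end{equation}
and the same with the two kinds of stages exchanged. The order conditions for separable systems are indexed by rooted trees with alternating colors (\cite{Abia1993}). Each requires that a nested sum of coefficients equal the corresponding iterated integral. The iterated integrals obey the analogues of \eqref{eq:simpC} and \eqref{eq:simpD}.

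Take a tree with at most five vertices. If all branches at the root have at most two vertices, then \eqref{eq:simpC} reduces its condition to a quadrature condition of degree at most four. Otherwise the root carries one larger branch and at most one further leaf. Then \eqref{eq:simpD} reduces the condition to those of two trees of smaller height with at most five vertices. By induction on the height, the method has order five. A symmetric method has even order (\cite{Hairer2006}, Section~II.3), so \eqref{eq:six} has order six.

Finally, $\mathsf R^*_{h/2}\circ\mathsf R_{h/2}$ satisfies \eqref{eq:simpC}, and its quadratures are exact up to degree two. This gives order three, and symmetry gives order four. Its weights are positive, and its blocks are single stages and coupled pairs. \qed

\end{document}
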